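\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\lVert #1\rVert_{L^2}}

\title{Asymptotic errors for penalized precision and covariance estimation\\ on arbitrary sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $p\times p$ precision or covariance matrix from $n$ Gaussian samples, with $n$ proportional to $p$, by strongly convex programs that combine a function of the eigenvalues with an entrywise penalty of order $n^{-1/2}$. Examples are the graphical LASSO with any ridge term or any eigenvalue cap, its latent variable version with a ridge term, and the positive definite $\ell_1$-penalized covariance estimators. The population matrix can be any well-conditioned deterministic matrix with $O(p)$ nonzero entries. No randomness, symmetry or weakness of the edges is assumed. We prove that the estimator decouples into two Gaussian problems. Its entries are distributed as those of a LASSO with a correlated design. Its spectrum and its error are those of a quadratically penalized estimator run on noisy data. The two problems are linked by the state evolution equations of vector approximate message passing, with operators in place of scalars. The proof expands a splitting algorithm in series-parallel diagrams, realizes the expansion in two different Gaussian spaces, and compares it with the fixed point through a coupling.
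\end{abstract}

\section{Introduction}

Penalized likelihood is the standard way to learn a Gaussian graphical model. Given the sample covariance $S$ of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\R^p$, one computes
\begin{equation}\label{eq:problem}
\hT=\argmin_{\Theta=\Theta^T}\ \tr(S\Theta)+\tr f(\Theta)+\frac1p\sum_{i,j}\rho(\sqrt p\,\Theta_{ij}).
\end{equation}
For $f=-\log$ and $\rho=\lambda|\cdot|$ this is the graphical LASSO \cite{YL,ABE,FHT} with penalty level $\lambda/\sqrt p$. Other choices of $f$ give sparse positive definite estimators of $\Sigma$ itself \cite{XMZ,Rot}. When $n$ and $p$ grow proportionally, we ask for the exact value of the error
\begin{equation}\label{eq:mse}
\mathrm{MSE}=\frac1p\,\E\|\hT-\Theta_0\|_F^2
\end{equation}
with respect to the target $\Theta_0$, and for the distribution of the entries and eigenvalues of $\hT$.

For the LASSO in linear regression, these questions were answered first for independent covariates \cite{BM}, and later for rotationally invariant \cite{GAK} and correlated Gaussian designs \cite{CMW}. All three proofs exploit a random matrix placed between the loss and the penalty. Problem \eqref{eq:problem} contains no such matrix. One of its terms is simple in the basis of entries and another in the eigenbasis, and the rotation between these bases depends on the solution. A sparse graph with edges of constant strength adds a second difficulty. The noise in neighboring entries of $S$ is then strongly correlated, in a way that varies over the graph, and there is no symmetry to reduce the problem to a few scalars. This is the setting for which the estimators were designed, and it is the one we treat.

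\subsection{Main contributions}
\begin{itemize}
\item We characterize the error, the spectrum and the entries of $\hT$ for every bounded deterministic sparse population matrix, every aspect ratio, every strongly convex $f$ and every even, convex, Lipschitz $\rho$ (Theorem~\ref{thm:main}). Paths, lattices, expanders and graphs with hubs are all covered, and a proportional number of latent factors may be added.
\item We show that the series-parallel diagrams generated by sparse matrices and Gaussian data have two Gaussian models. One preserves the law of the entries, the other preserves traces, and both preserve covariance operators.
\item We give a coupling argument that identifies the estimator with any solution of an operator-valued state evolution. It needs neither uniqueness of the solution nor information on the structure of its operators.
\item We extend the characterization to the latent variable graphical LASSO (Theorem~\ref{thm:latent}).
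\end{itemize}
The modulus of strong convexity can be arbitrarily small, but it must be positive. We therefore do not settle the graphical LASSO with neither ridge nor cap. Our description of the entries is in Wasserstein distance, so it does not count exact zeros.

\subsection{Related works}

\paragraph{Sparse precision and covariance estimation ---}
The high-dimensional theory of \eqref{eq:problem} takes a penalty level of order $\sqrt{\log p/n}$ and bounds the error up to constants \cite{RBLZ,RWRY,XMZ,Rot}. Consistency with latent variables is studied in \cite{CPW}. At the level $n^{-1/2}$, exact limit laws are known when $p$ is fixed \cite{YL,Hej}. The limit is then a penalized quadratic problem whose Hessian is the Fisher information. Our first Gaussian problem has this form, but its Hessian, its noise and its center are all changed by the dimension. We know of no earlier exact asymptotics for \eqref{eq:problem} on general sparse graphs in the proportional regime.

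\paragraph{Message passing and splitting algorithms ---}
Equations \eqref{eq:se} below have the form of the fixed point equations of expectation consistent inference \cite{OW} and vector approximate message passing (VAMP) \cite{RSF}. Versions with matrix parameters of fixed size appear in \cite{PSRSF,LAP}. The use of a convergent algorithm to reach a minimizer goes back to \cite{BM}. Gerbelot, Abbara and Krzakala \cite{GAK} carry it out for rotationally invariant designs by treating VAMP as a splitting method. We use an operator form of their observation that the two step sizes lie between the extreme curvatures of the two terms. In these works, state evolution comes from a Gaussian or Haar matrix in the model.

\paragraph{Diagrams and Gaussian equivalence ---}
An entrywise function acts on the spectrum of a random matrix like a linear map plus independent noise. This was shown for kernel matrices in \cite{CS} and for orthogonally invariant matrices in \cite{SW}. Our diagrams are a variant of graph matrices \cite{AMP}, with sparse tensors at the vertices. The asymptotic Gaussianity of connected diagrams underlies the analysis of first-order methods in \cite{JP,GJKP}. The closest work on the matrix side is that of Potechin and Xu \cite{PX}, who prove a form of free independence for a family of graph matrices in order to compute the Lov\'asz number of $G(n,1/2)$. Gaussian matrices with structured covariance were connected to operator-valued free probability in \cite{Shl}.

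\section{Main Results}

Let $\cE$ be the space of symmetric $p\times p$ matrices, with $\ip XY=\tr(X^TY)/p$ and the associated norm $\|\cdot\|$. For random matrices we write $\nn X^2=\E\|X\|^2$. Gradients, Hessians and covariance operators are taken with respect to this inner product. For operators, $\Tr$ is the trace and $\|\cdot\|_*$ is the nuclear norm. For $\psi:\R\to\R$, the matrix $\psi(X)$ is defined by spectral calculus, while $\psi[X]$ has entries $\psi(\sqrt pX_{ij})/\sqrt p$. Both maps have the same Lipschitz constant as $\psi$. Put
\[
F(\Theta)=\frac1p\tr f(\Theta),\qquad G(\Theta)=\frac1{p^2}\sum_{i,j}\rho(\sqrt p\,\Theta_{ij}),
\]
so that $\hT$ minimizes $\ip S\Theta+F(\Theta)+G(\Theta)$. We make three assumptions.

\begin{itemize}
\item[(A1)] The ratio $n/p$ stays in a compact subset of $(0,\infty)$, and $d=O(p)$. The matrix $\Xi=[Z\ \Lambda]$, with $Z\in\R^{p\times n}$ and $\Lambda\in\R^{p\times d}$, has i.i.d.\ standard Gaussian entries. For a fixed $\omega\in\R$ and a fixed bounded Lipschitz function $\varsigma$,
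\[
K=D+\frac\omega p\Lambda\Lambda^T,\qquad \Sigma=\varsigma(K)^2,\qquad S=\frac1n\,\varsigma(K)ZZ^T\varsigma(K).
\]
\item[(A2)] The matrix $D\in\cE$ is deterministic, $\|D\|_{\rm op}=O(1)$, and
\[
\lim_{t\downarrow0}\ \limsup_{p\to\infty}\ \frac1p\sum_{i,j}D_{ij}^2\,\mathbf 1\{|D_{ij}|\le t\}=0 .
\]
\item[(A3)] The function $f:\R\to(-\infty,\infty]$ is proper, closed and $\kappa$-strongly convex, with $\kappa>0$. The function $\rho$ is even, convex and $\lambda$-Lipschitz.
\end{itemize}
The main case is $\omega=0$. Taking $\varsigma(x)=x^{-1/2}$ or $x^{1/2}$ on an interval containing the spectrum of $D$ makes $D$ the precision matrix or the covariance matrix. The last condition in (A2) holds if $D$ has $O(p)$ nonzero entries, and more generally if $\sum|D_{ij}|^q=O(p)$ for some $0<q<2$. A nonzero $\omega$ adds the dense weak interactions created by $d$ hidden variables.

Let $h=(f^*)'$ be the derivative of the convex conjugate of $f$. It is nondecreasing and $\kappa^{-1}$-Lipschitz, and $Y\in\partial F(\Theta)$ if and only if $\Theta=h(Y)$.

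Our equations involve derivatives, so we write them for smooth approximations of $f$ and $\rho$. The estimator itself is not smoothed. Fix any $C^2$ functions $f_p,\rho_p$, with $\rho_p$ even and $\lambda$-Lipschitz, such that
\begin{equation}\label{eq:smooth}
\tfrac\kappa2\le f_p''\le L_p,\qquad 0\le\rho_p''\le L_p,\qquad |h_p(y)-h(y)|\le\delta_p(1+|y|),\qquad|\rho_p-\rho|\le\delta_p .
\end{equation}
Here $h_p=(f_p')^{-1}$, $L_p<\infty$, and $\delta_p\to0$ as fast as one likes. Such functions are obtained by convolving $\rho$ and $h$ with a narrow Gaussian and adding a small multiple of the identity to the latter. They define $F_p$ and $G_p$.

\subsection{Main theorem}

The unknowns are two matrices $m,\bar u\in\cE$ and four self-adjoint operators $A_1\succ0$ and $A_2,C_1,C_2\succeq0$ on $\cE$. Let $z_1\sim\mathcal N(0,C_1)$, let $z_2\sim\mathcal N(0,C_2)$ be independent of $\Xi$, and define
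\begin{subequations}\label{eq:two}
\begin{align}
x_1&=\argmin_{x\in\cE}\ G_p(x)+\tfrac12\ip{x-m}{A_1(x-m)}-\ip{\bar u+z_1}{x},\label{eq:x1}\\
x_2&=\argmin_{x\in\cE}\ \ip Sx+F_p(x)+\tfrac12\ip{x-m}{A_2(x-m)}+\ip{\bar u-z_2}{x}.\label{eq:x2}
\end{align}
\end{subequations}
The first problem involves neither data nor eigenvalues. The second involves no entrywise penalty. With $V=(A_1+A_2)^{-1}$, the fixed point equations are
\begin{equation}\label{eq:se}
\E x_1=\E x_2=m,\qquad
\E\frac{\partial x_1}{\partial z_1}=\E\frac{\partial x_2}{\partial z_2}=V,\qquad
\Cov x_1=\Cov x_2=V(C_1+C_2)V .
\end{equation}
We write $W_2$ for the quadratic Wasserstein distance between the laws of two random variables.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Equations \eqref{eq:se} have a solution for every $p$. For every sequence of solutions, the following hold as $p\to\infty$.
\begin{enumerate}
\item[(i)] Entries:
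\[
\frac1{p^2}\sum_{i,j}W_2^2\big(\sqrt p\,\hT_{ij},\ \sqrt p\,(x_1)_{ij}\big)\longrightarrow0 .
\]
\item[(ii)] Spectrum and error: for all Lipschitz functions $\psi$ and $\varphi$,
\[
\|\psi(\hT)-\varphi(K)\|^2-\E\|\psi(x_2)-\varphi(K)\|^2\longrightarrow0
\]
in probability and in expectation.
\end{enumerate}
In particular $\|\E\hT-m\|\to0$, and for every deterministic target with $\|\Theta_0\|=O(1)$,
\begin{equation}\label{eq:risk}
\mathrm{MSE}=\|m-\Theta_0\|^2+\Tr\big[V(C_1+C_2)V\big]+o(1).
\end{equation}
\end{theorem}

By polarization, (ii) determines $\tr(\psi(\hT)\varphi(K))/p$. This includes the empirical spectral distribution of $\hT$ and the test term $\tr(\Sigma\hT)/p$. As for the LASSO with a general covariance \cite{CMW}, the equivalent problems keep the dimension of the original one, since $D$ is arbitrary. Symmetries of $D$ reduce them, as in Corollary~\ref{cor:block}.

\subsection{Applications}

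Take $\rho=\lambda|\cdot|$. Leaving the diagonal unpenalized moves $\hT$ by at most $\lambda/(\kappa\sqrt p)$ in norm, so both conventions are covered. Every solution satisfies $V=\E(\nabla^2F_p(x_2)+A_2)^{-1}\preceq(\kappa/2+A_2)^{-1}$, hence $A_1\succeq\kappa/2$. Replacing $G_p$ by $G$ in \eqref{eq:x1} therefore moves $x_1$ by $O(\sqrt{\delta_p})$. So in (i) one may take $x_1$ to be an exact LASSO with Gram operator $A_1$.

\paragraph{Graphical LASSO ---}
The choice $f(x)=-\log x+\kappa x^2/2$ gives the graphical elastic net \cite{KROB}. The choice $f(x)=-\log x$ on $(0,R]$ and $+\infty$ elsewhere, for which $\kappa=R^{-2}$, gives the graphical LASSO under the constraint $\Theta\preceq RI$ used in \cite{ABE}. The theorem separates two scales. The entries of order one are described by the deterministic matrix $m$, whose distance to $\Theta_0$ is the bias in \eqref{eq:risk}. The variance comes from the $p^2$ fluctuations of order $p^{-1/2}$.

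\paragraph{Positive definite covariance estimators ---}
Write the estimator of $\Sigma$ as $-\hT$. Taking $f(-x)=x^2/2$ for $x\ge\epsilon$ and $+\infty$ otherwise gives the estimator of \cite{XMZ}. Taking $f(-x)=x^2/2-\tau\log x$ gives that of \cite{Rot}. Both satisfy (A3) as they stand.

\paragraph{Graphs with small components ---}
When the graph is a union of identical components, \eqref{eq:x1} splits into problems of fixed size.

\begin{corollary}\label{cor:block}
Let $\rho=\lambda|\cdot|$ and $D=I_{p/r}\otimes D_0$, for a fixed symmetric $r\times r$ matrix $D_0$. Then \eqref{eq:se} has a solution in which each of the four operators acts on every off-diagonal $r\times r$ block through one $r^2\times r^2$ matrix. Let $\mathsf A$ be this matrix for $A_1$, and let $\zeta\in\R^{r^2}$ be an off-diagonal block of $\sqrt p\,z_1$. Each entry of that block of $\sqrt p\,\hT$ is within $o(1)$ in $W_2$ of the corresponding coordinate of
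\[
\argmin_{\xi\in\R^{r^2}}\ \lambda\|\xi\|_1+\tfrac12\xi^T\mathsf A\xi-\zeta^T\xi .
\]
\end{corollary}

\emph{Proof.} See Appendix~\ref{app:exist}.

\subsection{Sketch of Proof}

The proof has three steps. (i) A splitting algorithm reaches $\hT$ and a subgradient of the penalty, to any accuracy, in a number of steps that does not depend on $p$. Its iterates are approximated by sums of three kinds of terms: sparse deterministic matrices, series diagrams and parallel diagrams. (ii) For entrywise statistics, the series diagrams can be replaced by Gaussian matrices. For traces, the parallel diagrams can. This gives two approximate solutions, one of the optimality condition for $G$ and one of that for $F$, with matching covariances. A solution of \eqref{eq:se} gives two exact solutions with the same property. (iii) We couple the approximate solutions with the exact ones so that cross-covariances match too. One inner product is then almost nonnegative by convexity of $G$, and at most minus a squared distance by strong convexity of $F$. That distance must be small.

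\section{Diagrams and their two Gaussian models}\label{sec:diag}

\paragraph{Diagrams ---}
A tensor, depending on $p$, is \emph{sparse} if for some constant $C$ its entries are bounded by $C$ and fixing any one index leaves at most $C$ nonzero entries.

A \emph{diagram} $\alpha$ is a fixed finite bipartite multigraph on \emph{row} and \emph{column} vertices, with a left and a right \emph{leg}. The legs are attached to row vertices, called the \emph{roots}, which may coincide. Every vertex has positive even degree, legs included. Every vertex $w$ carries a sparse tensor $t_w$ with one index per incident edge or leg. These indices range over the rows or the columns of $\Xi$, according to the type of $w$. If $\alpha$ has $v$ vertices, its matrix is
\begin{equation}\label{eq:diagram}
M_\alpha(i,j)=p^{-(v-1)/2}\sum_{(i_e,a_e)_e}\ \prod_wt_w\ :\!\prod_e\Xi_{i_ea_e}\!:\,.
\end{equation}
The edge $e$ passes $i_e$ to its row end and $a_e$ to its column end, and the legs pass $i$ and $j$. The colons denote the Wick product \cite{Jan}. A diagram with one vertex is a sparse matrix. All other diagrams are centered. For example, $ZZ^T/n-I$ is a path with two edges.

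We define three shapes recursively.
\begin{itemize}
\item A \emph{link} is a single edge or a bundle.
\item A \emph{chain} consists of at least two links in series, with row vertices at both ends. The vertices between consecutive links are its \emph{junctions}.
\item A \emph{bundle} consists of an odd number, at least three, of chains in parallel. These are its \emph{strands}.
\end{itemize}
A chain is its own unique strand, and a bundle is its own unique link. A diagram is \emph{standard} if it is a single vertex, or a chain or bundle with one leg at each end. Let $\cD$ be the set of finite formal sums of standard diagrams. We use the same letter for such a sum and for its matrix. An element of $\cD$ is \emph{symmetric} if it is invariant under exchanging the legs, and \emph{plain} if all its links are edges.

\begin{lemma}\label{lem:products}
Up to an error that tends to zero in $\nn\cdot$, the following hold.
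\begin{enumerate}
\item[(a)] A matrix product of elements of $\cD$ belongs to $\cD$. It is plain if the factors are.
\item[(b)] If $Y_1,\dots,Y_k$ are chains and $q$ is an odd polynomial on $\R^k$, then the matrix $q[Y]$ with entries $q(\sqrt p\,Y_{1,ij},\dots,\sqrt p\,Y_{k,ij})/\sqrt p$ is a sum of chains and bundles. Every sum of chains and bundles has this form.
\end{enumerate}
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:products}.

\paragraph{Two Gaussian models ---}
Fix finitely many elements of $\cD$. A strand or link of one of their diagrams defines a random tensor, which we call a \emph{piece}. To obtain it, take the Wick product of its edges, contract with the tensors of its inner vertices, and leave the indices at its two ends free.

In \emph{model 1}, replace the entries of all strand pieces by a centered Gaussian family with the same joint covariance. In \emph{model 2}, do the same with all link pieces. For $X\in\cD$ and $\ell\in\{1,2\}$, define $X^{(\ell)}$ diagram by diagram. Take the Wick product of the Gaussian pieces of model $\ell$, contract it with the remaining vertex tensors, and keep the prefactor in \eqref{eq:diagram}. Sparse matrices are left unchanged. Symmetric elements give symmetric matrices.

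The piece of an edge is $\Xi$, and we identify its Gaussian copy with $\Xi$ itself. The pieces of bundles are uncorrelated with $\Xi$, so their copies are independent of it. The following facts therefore hold exactly.
\begin{itemize}
\item In model 1, chains are linear in the Gaussian family. Bundles are centered and uncorrelated with it.
\item In model 2, bundles are linear in the Gaussian family and jointly independent of $\Xi$. Chains are centered and uncorrelated with the family. Plain elements satisfy $X^{(2)}=X$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $X,Y\in\cD$ be symmetric. As $p\to\infty$:
\begin{enumerate}
\item[(a)] $\|\Cov(X^{(\ell)},Y^{(\ell)})-\Cov(X,Y)\|_*\to0$ for $\ell=1,2$;
\item[(b)] $p^{-1}\sum_{i,j}W_2^2\big((X_{ij},Y_{ij}),(X^{(1)}_{ij},Y^{(1)}_{ij})\big)\to0$;
\item[(c)] $\nn{\psi(X)-\varphi(Y)}-\nn{\psi(X^{(2)})-\varphi(Y^{(2)})}\to0$ for all Lipschitz $\psi,\varphi$.
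\end{enumerate}
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:transfer}.

\medskip
A sequence $Y$ of random elements of $\cE$ is \emph{approximable} if for every $\varepsilon>0$ there is a symmetric $X\in\cD$ with $\limsup_p\nn{Y-X}\le\varepsilon$.

\begin{lemma}\label{lem:closure}
The matrices $K$ and $S$ are approximable by plain elements. If $Y$ is approximable, then so are $\psi(Y)$ for every Lipschitz $\psi$, and $c[Y]$ for every odd bounded Lipschitz $c$.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:closure}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

In this section $C$ denotes constants that depend neither on $p$ nor on the accuracy $\varepsilon$.

\paragraph{The fixed point ---}
We first record that the equations can be solved.

\begin{lemma}\label{lem:exist}
Equations \eqref{eq:se} have a solution. It can be chosen invariant under conjugation by all signed permutation matrices that commute with $D$.
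\end{lemma}

\emph{Proof.} See Appendix~\ref{app:exist}.

\medskip
Fix any solution. Set $u_1=\nabla G_p(x_1)$ and $u_2=-S-\nabla F_p(x_2)$. The optimality conditions of \eqref{eq:two} read
\[
u_1=\bar u+z_1-A_1(x_1-m),\qquad u_2=\bar u-z_2+A_2(x_2-m).
\]
By Gaussian integration by parts, $r_\ell=x_\ell-m-Vz_\ell$ is centered and uncorrelated with $z_\ell$. The last equation in \eqref{eq:se} then gives $\Cov r_1=\Cov(Vz_2)$ and $\Cov r_2=\Cov(Vz_1)$. Since $(A_1+A_2)V=I$, we obtain in $\cE^2$
\begin{equation}\label{eq:decomp}
P_\ell:=(x_\ell,u_\ell)=(m,\bar u)+a_\ell+b_\ell,
\end{equation}
where
\[
a_1=(Vz_1,A_2Vz_1),\quad b_1=(r_1,-A_1r_1),\qquad a_2=(r_2,A_2r_2),\quad b_2=(Vz_2,-A_1Vz_2).
\]
The vectors $a_\ell$ and $b_\ell$ are uncorrelated, $\Cov a_1=\Cov a_2$, and $\Cov b_1=\Cov b_2$. Thus $P_1$ and $P_2$ have the same second moments. In particular $\nn{u_2}=\nn{u_1}\le\lambda$. As $x_2=h_p(-S-u_2)$, it follows that
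\begin{equation}\label{eq:apriori}
\nn{P_1}=\nn{P_2}\le C .
\end{equation}

\paragraph{An approximate solution made of diagrams ---}
Let $\eta=\kappa/2$ and let $c$ be the proximal map of $\eta\rho^*$. It is odd, $1$-Lipschitz and bounded by $\lambda$, and
\begin{equation}\label{eq:c}
U=c[Y]\iff U\in\partial G\big((Y-U)/\eta\big).
\end{equation}
The map $c_p$ built from $\rho_p$ satisfies \eqref{eq:c} with $G_p$ in place of $G$. By \eqref{eq:smooth}, $c_p\to c$ uniformly.

\begin{lemma}\label{lem:approx}
For every $\varepsilon\in(0,1)$ there are symmetric $\theta,u,s\in\cD$, with $s$ plain, such that for large $p$ each of
\[
\nn{\theta-\hT},\qquad\nn{s-S},\qquad\nn{\theta-h(-s-u)},\qquad\nn{u-c[u+\eta\theta]}
\]
is at most $\varepsilon$.
\end{lemma}

\begin{proof}
Run forward-backward splitting on the dual problem \cite{Tse}, starting from $U^0=0$:
\[
\Theta^t=h(-S-U^t),\qquad U^{t+1}=c[U^t+\eta\Theta^t].
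\]
By optimality there is $\hat U\in\partial G(\hT)$ with $\hT=h(-S-\hat U)$. It is a fixed point of the iteration, and $\|\hat U\|\le\lambda$. The map $U\mapsto U+\eta h(-S-U)$ is a gradient step of length $\eta\le\kappa$ on a convex function with $\kappa^{-1}$-Lipschitz gradient. It is therefore firmly nonexpansive, and so is $c[\cdot]$. Their composition is $\frac23$-averaged \cite{BC}, which gives
\[
\|U^t-\hat U\|\le\lambda,\qquad\|\Theta^t-\hT\|\le\lambda/\kappa,\qquad\|U^{t+1}-U^t\|^2\le\frac{2\lambda^2}{t+1}.
\]
By \eqref{eq:c}, the pair $(\Theta^t,U^t)$ is within $C/\sqrt t$ of the graph of $\partial G$. Monotonicity of $\partial G$ and strong convexity of $F$ yield
\[
-C/\sqrt t\le\ip{\Theta^t-\hT}{U^t-\hat U}\le-\kappa\|\Theta^t-\hT\|^2 .
\]
So for some $t$ independent of $p$, the triple $(\Theta^t,U^t,S)$ satisfies the four bounds with $\varepsilon/2$. These three matrices are approximable by Lemma~\ref{lem:closure}, and the four quantities are Lipschitz in them.
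\end{proof}

Fix such $\theta,u,s$. Split $(\theta,u)$ into its sparse matrices, its chains and its bundles. In model $\ell$ this gives
\[
Q_\ell:=(\theta^{(\ell)},u^{(\ell)})=w+\tilde a_\ell+\tilde b_\ell,
\]
with the same deterministic $w$ in both models. By Lemma~\ref{lem:transfer}(a), $\nn{Q_\ell}\le C$ for large $p$, and
\begin{equation}\label{eq:covclose}
\|\Cov\tilde a_1-\Cov\tilde a_2\|_*+\|\Cov\tilde b_1-\Cov\tilde b_2\|_*\to0 .
\end{equation}
Parts (b) and (c) of that lemma, together with $s^{(2)}=s$ and \eqref{eq:smooth}, give for large $p$
\begin{equation}\label{eq:res}
\nn{u^{(1)}-c_p[u^{(1)}+\eta\theta^{(1)}]}\le C\varepsilon,\qquad\nn{\theta^{(2)}-h_p(-S-u^{(2)})}\le C\varepsilon .
\end{equation}

\paragraph{Coupling ---}
We are free to choose the joint law of $z_\ell$ and the Gaussian family of model $\ell$.

\begin{lemma}\label{lem:coupling}
There are a coupling of $P_1$ with $Q_1$, and a coupling of $P_2$ with $Q_2$ in which both use the same $\Xi$, such that
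\[
\big\|\E(P_1-Q_1)^{\otimes2}-\E(P_2-Q_2)^{\otimes2}\big\|_*\to0 .
\]
\end{lemma}

\begin{proof}
For a random vector $y$, write $\sigma(y)=(\Cov y)^{1/2}$, and let $\sigma(y)^+$ be its pseudo-inverse. After enlarging the Gaussian family of model 1, we can write $\tilde a_1=\sigma(\tilde a_1)g$ with $g$ standard Gaussian in $\cE^2$. Given an operator $R$ on $\cE^2$ of norm at most one, set
\[
a_1=\sigma(a_1)\big(Rg+(I-RR^T)^{1/2}g'\big),
\]
where $g'$ is a new independent standard Gaussian vector. This vector has the correct law. Since $V$ is invertible, it determines $z_1$, and hence $P_1$. Moreover $\Cov(a_1,\tilde a_1)=\sigma(a_1)R\,\sigma(\tilde a_1)$. In the same way, an operator $R'$ of norm at most one couples the Gaussian vectors $b_2$ and $\tilde b_2$, independently of $\Xi$. This determines $z_2$, and with $\Xi$ it determines $P_2$.

Consider the map
\[
(R,R')\longmapsto\Big(\sigma(a_2)^+\Cov(a_2,\tilde a_2)\,\sigma(\tilde a_2)^+,\ \ \sigma(b_1)^+\Cov(b_1,\tilde b_1)\,\sigma(\tilde b_1)^+\Big).
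\]
Both components have norm at most one, by Cauchy--Schwarz. The map is continuous, because the marginal covariances do not depend on $(R,R')$ and $P_\ell$ is Lipschitz in $z_\ell$. By Brouwer's theorem it has a fixed point, which defines our couplings. As $\sigma(a_1)=\sigma(a_2)$,
\[
\Cov(a_1,\tilde a_1)-\Cov(a_2,\tilde a_2)=\sigma(a_1)R\,\big(\sigma(\tilde a_1)-\sigma(\tilde a_2)\big).
\]
The Powers--St\o rmer inequality \cite{PS} states that $\|M^{1/2}-N^{1/2}\|_{\rm HS}^2\le\|M-N\|_*$ for $M,N\succeq0$. So the right side has nuclear norm at most $\nn{a_1}\|\Cov\tilde a_1-\Cov\tilde a_2\|_*^{1/2}$, which tends to zero by \eqref{eq:apriori} and \eqref{eq:covclose}. Hence $\Cov(a_1-\tilde a_1)-\Cov(a_2-\tilde a_2)\to0$ in nuclear norm. The same argument applies to $b_\ell-\tilde b_\ell$.

The mean of $P_\ell-Q_\ell$ does not depend on $\ell$. It remains to check that $a_\ell-\tilde a_\ell$ and $b_\ell-\tilde b_\ell$ are uncorrelated. For $\ell=1$, the vector $a_1-\tilde a_1$ is linear in the enlarged Gaussian family. It is uncorrelated with $\tilde b_1$, which is a sum of Wick products of order at least three. Its conditional mean given $z_1$ is linear in $z_1$, so it is also uncorrelated with $b_1$. For $\ell=2$, the vector $b_2-\tilde b_2$ is linear in the enlarged family. It is uncorrelated with $\tilde a_2$, which is a sum of Wick products of order at least two. Its conditional mean given $(z_2,\Xi)$ is linear in $z_2$ alone. It is therefore uncorrelated with $a_2$, which is a function of $(z_2,\Xi)$ uncorrelated with $z_2$.
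\end{proof}

\paragraph{Conclusion ---}
Use these couplings and put $I_\ell=\E\ip{x_\ell-\theta^{(\ell)}}{u_\ell-u^{(\ell)}}$. By Lemma~\ref{lem:coupling},
\begin{equation}\label{eq:match}
I_1-I_2\to0,\qquad\nn{x_1-\theta^{(1)}}^2-\nn{x_2-\theta^{(2)}}^2\to0 .
\end{equation}
The pair $P_1$ lies on the graph of $\nabla G_p$. By \eqref{eq:c} and \eqref{eq:res}, $Q_1$ is within $C\varepsilon$ in $L^2$ of a random point of this graph. All the vectors involved are bounded in $L^2$, so monotonicity gives $I_1\ge-C\varepsilon$.

Next, $x_2=h_p(-S-u_2)$. With $x'=h_p(-S-u^{(2)})$, strong convexity of $F_p$ gives
\begin{equation}\label{eq:strong}
\ip{x_2-x'}{u_2-u^{(2)}}\le-\tfrac\kappa2\|x_2-x'\|^2 .
\end{equation}
By \eqref{eq:res}, this implies $I_2\le-\frac\kappa2\nn{x_2-\theta^{(2)}}^2+C\varepsilon$. Combining the two bounds with \eqref{eq:match},
\begin{equation}\label{eq:close}
\limsup_p\nn{x_\ell-\theta^{(\ell)}}^2\le C\varepsilon,\qquad\ell=1,2 .
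\end{equation}

The square root of the quantity in (i) is a pseudometric dominated by the $L^2$ distance. Pass from $\hT$ to $\theta$, then to $\theta^{(1)}$, then to $x_1$, using Lemma~\ref{lem:approx}, Lemma~\ref{lem:transfer}(b) and \eqref{eq:close}. Letting $\varepsilon\to0$ proves (i). The claim about $\E\hT$ and formula \eqref{eq:risk} follow from (i) and \eqref{eq:se}.

For (ii), approximate $K$ by a plain element, which is unchanged in model 2. Pass from $\hT$ to $\theta$, to $\theta^{(2)}$ and to $x_2$, now using Lemma~\ref{lem:transfer}(c). This proves convergence of the expectation. Finally, $\hT$ is $\kappa^{-1}$-Lipschitz in $S$. On the set $\{\|\Xi\|_{\rm op}\le C\sqrt p\}$, whose complement has exponentially small probability, $S$ and $K$ are $O(1/p)$-Lipschitz functions of the entries of $\Xi$. Gaussian concentration applied to $\|\psi(\hT)-\varphi(K)\|$ gives convergence in probability. \qed

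\section{A note on latent variables}

When some variables are hidden, the precision matrix $\Theta$ of the observed ones becomes sparse only after a positive semidefinite matrix $H$ is added to it. Let $f^\circ$ be a second function as in (A3), with associated $F^\circ$ and $h^\circ$, and with smoothings as in \eqref{eq:smooth}. Consider
\[
(\hT,\hat H)=\argmin_{\Theta,H\in\cE}\ \ip S\Theta+F(\Theta)+F^\circ(H)+G(\Theta+H).
\]
With $f(x)=-\log x+\kappa x^2/2$ and $f^\circ(x)=\mu x+\kappa x^2/2$ on $[0,\infty)$, this is the estimator of \cite{CPW} with a ridge term. In \eqref{eq:x2}, replace $\ip Sx+F_p(x)$ by
\[
\Phi_S(x)=\min_{T+T^\circ=x}\ \ip ST+F_p(T)+F_p^\circ(T^\circ),
\]
and let $x_2=T+T^\circ$ be the optimal splitting of the minimizer.

\begin{theorem}\label{thm:latent}
With this change, \eqref{eq:se} has a solution for every $p$. For every sequence of solutions, Theorem~\ref{thm:main}(i) holds for $\hT+\hat H$. Theorem~\ref{thm:main}(ii) holds with $(\hT,x_2)$ replaced by any of $(\hT,T)$, $(\hat H,T^\circ)$ and $(\hT+\hat H,x_2)$.
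\end{theorem}

\begin{proof}
The conjugate of $\Phi_S$ has gradient $y\mapsto h_p(y-S)+h_p^\circ(y)$. So $\Phi_S$ is $C^2$, its Hessian lies between $\kappa/4$ and $L_p$, and its gradient is Lipschitz in $S$. Appendix~\ref{app:exist} uses nothing else, and gives a solution with different constants.

Put $u_2=-\nabla\Phi_S(x_2)$, so that $T=h_p(-S-u_2)$ and $T^\circ=h_p^\circ(-u_2)$. Then \eqref{eq:decomp} and \eqref{eq:apriori} hold as before. In Lemma~\ref{lem:approx}, use $H^t=h^\circ(-U^t)$ and $U^{t+1}=c[U^t+\eta(\Theta^t+H^t)]$. The dual gradient is now $(2/\kappa)$-Lipschitz, so the step $\eta=\kappa/2$ is still firmly nonexpansive. Adding the strong convexity inequalities for $F$ and $F^\circ$ gives $\|\Theta^t-\hT\|^2+\|H^t-\hat H\|^2\le C/\sqrt t$.

Approximate $\Theta^t,H^t,U^t$ by $\theta,\theta^\circ,u\in\cD$. Lemma~\ref{lem:transfer}(c) transfers the residuals $\theta-h(-s-u)$ and $\theta^\circ-h^\circ(-u)$ separately. Apply Lemma~\ref{lem:coupling} to the pair $(\theta+\theta^\circ,u)$, and add the two versions of \eqref{eq:strong}. This gives
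\[
I_2\le-\tfrac\kappa2\nn{T-\theta^{(2)}}^2-\tfrac\kappa2\nn{T^\circ-\theta^{\circ(2)}}^2+C\varepsilon,
\]
while $I_1\ge-C\varepsilon$ is unchanged. The proof ends as in Section~\ref{sec:proof}.
\end{proof}

\appendix

\section{Proofs of the lemmas on diagrams}

Constants in this appendix may depend on the diagrams. We use two facts, which follow by induction from the definitions.
\begin{itemize}
\item[(F1)] Deleting one vertex from a chain or a bundle leaves a connected graph, unless that vertex is a junction of the chain. In that case it leaves two components, each containing one root.
\item[(F2)] Deleting both roots from a chain leaves a nonempty connected graph, and every edge of the chain has an end in it.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:products}}\label{app:products}

\paragraph{Power counting ---}
To form $M_\alpha M_\beta$, glue the right root of $\alpha$ to the left root of $\beta$, and call the resulting vertex $o$. To form $p^{(r-1)/2}$ times the entrywise product of $r$ chains, with $r$ odd, glue all left roots together and all right roots together. In both cases the glued tensors are sparse and all degrees are even. The prefactor is $p^{-(v-1)/2}$, where $v$ counts the vertices of the glued graph.

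By Wick's theorem \cite[Chapter 3]{Jan}, the product is a sum over \emph{contractions}. A contraction is a partial matching of the edges in which matched edges come from different factors. Matching $e$ with $e'$ sets $i_e=i_{e'}$ and $a_e=a_{e'}$ and removes both edges. The unmatched edges form one Wick product.

A matched pair ties together its two row ends, and also its two column ends. Call the connected components of these ties \emph{classes}. A class is \emph{open} if it keeps a leg or an unmatched edge, and \emph{closed} otherwise. Once one index in a class is fixed, sparsity leaves boundedly many choices for all the others. So the tensors of an open class contract to a sparse tensor of even order, and those of a closed class contract to a scalar of size $O(p)$. The term therefore equals $p^\nu M_\gamma$, for a diagram $\gamma$ whose vertices are the open classes, with
\begin{equation}\label{eq:nu}
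\nu=\sum_{B\text{ closed}}\Big(1-\frac{|B|}2\Big)-\sum_{B\text{ open}}\frac{|B|-1}2 .
\end{equation}
We call the contraction \emph{leading} if $\nu=0$. Note that a vertex which belongs to only one factor and meets a matched edge lies in a class of size at least two.

\paragraph{Matrix products of arbitrary diagrams ---}
The only class that can contribute positively to \eqref{eq:nu} is $\{o\}$, when it is closed, and it then contributes $1/2$. In that case $\alpha$ has distinct roots. They are its only vertices that meet an odd number of edges, so a path in $\alpha$ joins them. Follow this path from $o$ to the first vertex in an open class. The edge leading to that vertex is matched, so its class contributes at most $-1/2$.

Thus $\nu\le0$ for every contraction, and $\nu\le-1/2$ unless it is leading. Apply this to $M_\gamma M_\gamma^T$. Only terms without edges have nonzero mean, and these are sparse matrices. Hence $\nn{M_\gamma}=O(1)$ for every diagram $\gamma$.

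\paragraph{Matrix products of standard diagrams ---}
A factor with one vertex is absorbed into a root tensor of the other. So let $\alpha$ and $\beta$ be chains or bundles, and consider a leading contraction.

Suppose first that $\{o\}$ is not a closed class. Then all open classes are singletons. If some edge of $\alpha$ were matched, one of its ends would be a vertex of $\alpha-o$ in a closed class. All edges at that vertex would be matched, so its neighbors in $\alpha-o$ would be in closed classes too. By (F1) this would reach the left root, which has a leg. So the contraction is empty, and $\gamma$ is the chain formed by $\alpha$ and $\beta$ in series.

Suppose now that $\{o\}$ is a closed class. Then exactly one open class is a pair $\{w,w'\}$, the other open classes are singletons, and the other closed classes are pairs. Each pair has one vertex in each factor; say $w\in\alpha$. Let $N$ be the set of vertices of $\alpha$ in closed classes. Every neighbor of $N$ lies in $N\cup\{w\}$. So $N$ is a union of components of $\alpha-w$, and it contains $o$ but not the left root. By (F1), $w$ is the left root or a junction, and $N\cup\{w\}$ consists of the links between $w$ and $o$. The matched edges of $\alpha$ are exactly the edges of these links. The same holds in $\beta$.

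The matching is thus an isomorphism between a final run of links of $\alpha$ and an initial run of links of $\beta$. It preserves cut vertices, so it matches each link entirely with one link. What remains is a single vertex, or the unmatched links in series. This is a standard diagram: both its ends are row vertices, so a single remaining link is a bundle.

For a longer product, multiply by one factor at a time. A term is standard if all its stages are leading, and its links are then links of the factors. Every other term is $O(p^{-1/2})$ in $L^2$. This proves (a).

\paragraph{Entrywise products ---}
Here no singleton is closed, so $\nu\le0$. Equality means that open classes are singletons and closed classes are pairs. If an edge of some factor is matched, then by (F2) and the propagation used above, all inner vertices of that factor lie in closed pairs. Adjacent inner vertices have adjacent partners, so all the partners lie in one other factor, and by symmetry they exhaust its inner vertices. A leading contraction therefore removes factors in pairs and leaves an odd number of chains in parallel. This proves the first claim in (b).

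For the converse, take a bundle with $r$ strands. Write a root tensor as $t(i;I_1,\dots,I_r)$, where $I_a$ collects the indices of strand $a$. For each $i$, list the boundedly many tuples in the support of $t(i;\cdot)$. Let $t_{k,a}(i;\cdot)$ be the indicator of the $a$-th part of the $k$-th tuple, or zero if there is no such tuple, and multiply $t_{k,1}$ by the value of $t$ at that tuple. These tensors are sparse, and $t=\sum_k\prod_at_{k,a}$.

Doing this at both roots writes the bundle as a finite sum of terms, each of which is the empty contraction of an entrywise product of $r$ chains. The other leading terms of such a product have fewer strands. Induction on $r$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

The expectation of a product of entries of diagram matrices is a sum over \emph{complete} contractions, in which all edges are matched. In a Gaussian model, Wick's theorem gives a sum over pairings of pieces from different factors. The covariance of two pieces is in turn the sum over the complete matchings between their edges. Consequently:
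\begin{quote}
A moment in model 1 (respectively 2) is the part of the original sum given by the contractions that match each strand (respectively link) entirely with one other.
\end{quote}

\paragraph{Moments of entries ---}
Consider $\E\prod_a\sqrt p\,X_a(i_a,j_a)$, for chains and bundles $X_a$ and arbitrary indices. We do not glue the roots. The prefactor is $p^{-1/2}$ per inner vertex. A class containing a root contributes $O(1)$. Any other class has at least two vertices and contributes $O(p)$. So every term is $O(1)$, and it is $O(p^{-1/2})$ unless the inner vertices are paired among themselves. In that case (F2) shows, as above, that strands are matched with strands. Hence these moments are bounded, and they differ from those of model 1 by $O(p^{-1/2})$, uniformly in the indices.

\paragraph{Proof of (a) ---}
By bilinearity it suffices to treat two chains or bundles $X,Y$, and to work in the space of all $p\times p$ matrices. In an orthonormal basis, $\Cov(X,Y)$ has entries $p^{-2}\,\E[\sqrt pX_{ij}\sqrt pY_{kl}]$. In a complete contraction every class has an even number of legs. So each term of this operator is $p^{-2}$, times a bounded scalar, times one of
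\[
t(i,k)\,t'(j,l),\qquad t(i,l)\,t'(j,k),\qquad t(i,j)\,t'(k,l),\qquad t(i,j,k,l),
\]
with $t,t'$ sparse. The first two arrays have bounded operator norm, hence nuclear norm $O(p^2)$. The third has rank one and nuclear norm $O(p)$. The fourth has $O(p)$ nonzero entries, hence nuclear norm $O(p)$.

A term is therefore $O(p^{-1/2})$ in nuclear norm unless it is of one of the first two types and the inner vertices are paired among themselves. Such a contraction is an isomorphism of the two graphs that sends roots to roots. It matches strands with strands and links with links, so it is present in both models.

\paragraph{Proof of (b) ---}
The deterministic parts agree and may be subtracted. By Lemma~\ref{lem:products}(b) there are chains $Y_1,\dots,Y_k$ and odd polynomials $q,q'$ with
\[
\nn{X-q[Y_1,\dots,Y_k]}+\nn{Y-q'[Y_1,\dots,Y_k]}\to0 .
\]
The squares of these norms are averages of moments of entries, so the same holds in model 1.

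The vector $(\sqrt p\,Y^{(1)}_{a,ij})_{a\le k}$ is Gaussian with bounded covariance. Take any sequence $(p,i,j)$ with $p\to\infty$ along which this covariance converges. By the method of moments, $(\sqrt p\,Y_{a,ij})_{a\le k}$ converges to the same Gaussian limit, in law and with all moments. The images of the two vectors under $(q,q')$ therefore have the same limit in $W_2$. By compactness, their $W_2$ distance tends to zero uniformly in $(i,j)$.

\paragraph{Proof of (c) ---}
Let $X_1,\dots,X_r$ be standard diagrams from a fixed finite set. Expand $\E\tr(X_1\cdots X_r)/p$ one factor at a time, as in Appendix~\ref{app:products}. A complete contraction contributes $O(p^{-1/2})$ unless all its stages are leading, and then it matches links with links. So traces of products have the same expectation in model 2, up to $o(1)$.

At each stage, a leading contraction is determined by an initial run of links of the new factor and an isomorphism. There are thus at most $C^r$ leading terms. A class made of $j$ of the original tensors contributes at most $C^jp$, and the powers of $p$ cancel in a leading term. So each leading term is at most $C^r$. For symmetric $X\in\cD$ we conclude that
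\begin{equation}\label{eq:moments}
\limsup_p\ \E\tr X^{2r}/p\le C_X^{2r}\qquad\text{for all }r,
\end{equation}
and likewise for $X^{(2)}$.

It follows that the integral of any polynomial over $\{|x|>2C_X\}$, against the expected spectral distribution, tends to zero. If a polynomial $q$ is within $\delta$ of the Lipschitz function $\psi$ on $[-2C_X,2C_X]$, then
\begin{equation}\label{eq:poly}
\limsup_p\nn{\psi(X)-q(X)}\le\delta,
\end{equation}
and likewise for $X^{(2)}$. This reduces (c) to polynomials, for which it was just proved. \qed

\subsection{Proof of Lemma \ref{lem:closure}}\label{app:closure}

Any approximation of a symmetric matrix can be symmetrized, so we need not track symmetry.

Let $D_t$ keep the entries of $D$ that exceed $t$ in absolute value. It has at most $\|D\|_{\rm op}^2/t^2$ nonzero entries per row, so it is sparse. By (A2), $\limsup_p\|D-D_t\|\to0$ as $t\to0$. Define $K_t$ and $S_t$ from $D_t$. Since $\varsigma$ is bounded and Lipschitz, $\nn{K-K_t}+\nn{S-S_t}\le C\|D-D_t\|$.

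The matrices $K_t$ and $ZZ^T/n$ are plain elements of $\cD$, and their operator norms exceed a constant only with exponentially small tails. Approximating $\varsigma$ by a polynomial on a large interval therefore approximates $S_t$ in $L^2$ by a polynomial in these two matrices. Lemma~\ref{lem:products}(a) gives the first claim.

Both maps in the second claim are Lipschitz, so we may assume $Y\in\cD$. The claim for $\psi(Y)$ follows from \eqref{eq:poly} and Lemma~\ref{lem:products}(a).

For $c[Y]$, dropping the sparse part of $Y$ changes $O(p)$ entries of $c[Y]$ by $O(p^{-1/2})$ each, which is negligible. By Lemma~\ref{lem:products}(b) we may then take $Y=q[Y_1,\dots,Y_k]$, with chains $Y_a$. So $c[Y]=\Psi[Y_1,\dots,Y_k]$, where $\Psi=c\circ q$ is odd, bounded and continuous.

For every $b>0$, polynomials multiplied by $e^{-b|y|^2}$ are dense in $C_0(\R^k)$. Hence for every $\delta>0$ there is a polynomial $\tilde q$ with $|\Psi-\tilde q|\le\delta e^{b|y|^2}$, and we may replace it by its odd part. Fix $b$ so small that $\E e^{2b|y|^2}\le4$ for all the Gaussian vectors $y=(\sqrt p\,Y^{(1)}_{a,ij})_{a\le k}$. The convergence in law and in moments shown in the proof of Lemma~\ref{lem:transfer}(b) gives
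\[
\limsup_p\nn{(\Psi-\tilde q)[Y_1,\dots,Y_k]}\le2\delta .
\]
Lemma~\ref{lem:products}(b), applied to $\tilde q$, completes the proof. \qed

\section{Existence of the fixed point}\label{app:exist}

\subsection{Proof of Lemma \ref{lem:exist}}

Fix $p$ and write $L=L_p$. Let $\mathcal K$ be the compact convex set of quadruples $(A_1,A_2,C_1,C_2)$ with
\[
\tfrac\kappa2\preceq A_1\preceq L,\qquad0\preceq A_2\preceq L,\qquad C_\ell\succeq0,\qquad\Tr C_\ell\le\tau_\ell,
\]
where $\tau_2=(4L\lambda/\kappa)^2$ and $\tau_1=(4L/\kappa)^2(\tau_2+\E\|S\|^2)$. Realize $z_\ell=C_\ell^{1/2}g_\ell$ with fixed standard Gaussian vectors $g_\ell$ independent of $\Xi$. Over $m\in\cE$ and centered square-integrable random matrices $y_1,y_2$, minimize
\[
\E\Big[G_p(m+y_1)+\ip S{m+y_2}+F_p(m+y_2)+\sum_{\ell=1,2}\Big(\tfrac12\ip{y_\ell}{A_\ell y_\ell}-\ip{z_\ell}{y_\ell}\Big)\Big].
\]
This functional is $\frac\kappa2$-strongly convex, and its gradient is continuous in the quadruple. So it has a unique minimizer, which is continuous in $L^2$ as a function on $\mathcal K$.

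Put $x_\ell=m+y_\ell$ and $\bar u=\E\nabla G_p(x_1)$. The first-order conditions are
\[
\nabla G_p(x_1)+A_1y_1-z_1=\bar u,\qquad S+\nabla F_p(x_2)+A_2y_2-z_2=-\bar u .
\]
Thus $x_1$ and $x_2$ solve \eqref{eq:two}, and both have mean $m$. Their mean Jacobians are
\[
V_1=\E(\nabla^2G_p(x_1)+A_1)^{-1},\qquad V_2=\E(\nabla^2F_p(x_2)+A_2)^{-1}.
\]
Let $r_\ell=y_\ell-V_\ell z_\ell$, and define a new quadruple by
\[
A_1'=V_2^{-1}-A_2,\qquad A_2'=V_1^{-1}-A_1,\qquad C_1'=\Cov(V_2^{-1}r_2),\qquad C_2'=\Cov(V_1^{-1}r_1).
\]
This map is continuous, because the Hessians are bounded and continuous. We check that it preserves $\mathcal K$.

The Hessian bounds give $(L+A_1)^{-1}\preceq V_1\preceq A_1^{-1}$ and $(L+A_2)^{-1}\preceq V_2\preceq(\kappa/2+A_2)^{-1}$. So $A_1'$ and $A_2'$ lie in the required intervals, as in the scalar case \cite{GAK}, and $V_\ell^{-1}\preceq2L$.

By Gaussian integration by parts, $r_\ell$ is the residual of the linear regression of $y_\ell$ on $z_\ell$. Therefore
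\[
\nn{r_1}\le\nn{y_1-A_1^{-1}z_1}=\nn{A_1^{-1}(\nabla G_p(x_1)-\bar u)}\le2\lambda/\kappa,
\]
which gives $\Tr C_2'\le\tau_2$. Also $x_2$ is a $(2/\kappa)$-Lipschitz function of $z_2-S$, so
\[
\nn{r_2}^2\le\nn{y_2}^2\le(2/\kappa)^2(\tau_2+\E\|S\|^2),
\]
which gives $\Tr C_1'\le\tau_1$.

By Brouwer's theorem the map has a fixed point. There $V_1=V_2=(A_1+A_2)^{-1}$, and $\Cov x_\ell=VC_\ell V+\Cov r_\ell=V(C_1+C_2)V$. This is \eqref{eq:se}.

Conjugation by a signed permutation matrix that commutes with $D$ preserves $F_p$, $G_p$ and the law of $S$. By uniqueness of the minimizer, invariant quadruples are mapped to invariant quadruples, and their $m$ and $\bar u$ are invariant. The invariant quadruples form a nonempty compact convex subset of $\mathcal K$, so Brouwer's theorem applies there as well. \qed

\subsection{Proof of Corollary \ref{cor:block}}

Take the invariant solution of Lemma~\ref{lem:exist}. For two distinct components $a,b$, let $\cE_{ab}$ be the space of symmetric matrices supported on the blocks $(a,b)$ and $(b,a)$. Multiplying each component $a$ by a sign $s_a$ acts on $\cE_{ab}$ by $s_as_b$, and acts trivially on the diagonal blocks. These characters are distinct and nontrivial. So the four operators preserve each $\cE_{ab}$, and $m$ and $\bar u$ have no component in it. Permutations of the components identify the restrictions to the different spaces $\cE_{ab}$.

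Problem \eqref{eq:x1}, with $G$ in place of $G_p$, therefore splits. On $\cE_{ab}$, with $\xi$ equal to $\sqrt p$ times the block, its objective is $2/p^2$ times the one in the statement. By the same symmetries, all off-diagonal blocks of $\hT$ have the same law, and so do those of $x_1$. The average in Theorem~\ref{thm:main}(i) thus controls each of the $r^2$ entries. \qed

\end{document}
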